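# adROC: Sharp Bounds on the Number of Chart Reviews Needed for ROC Analysis under Monotone Risk

Claude

*Autonomous unpublished manuscript*

**Keywords:** Phenotyping; ROC analysis; Adaptive sampling; Label complexity

## ABSTRACT

**Objective:** We ask how many chart reviews are needed to evaluate a phenotyping algorithm (PA) when charts are selected adaptively using $d$ scores, counting every review spent on learning the design.

**Materials and methods:** The distribution of the unlabeled records is known. For $d\ge2$, the scores have a bounded joint density or satisfy a discrete analogue. Let $\bar m$ be the isotonic regression of the label on the scores, and let $H=E\sqrt{\bar m(1-\bar m)}$. Our procedure, adROC, learns its imputations and sampling probabilities together through the exponential loss.

**Results:** For every label distribution, adROC estimates a PA's confusion matrix at all thresholds to within $\varepsilon$, with probability at least $1-\delta$. For any fixed $\zeta>0$, its expected number of reviews is at most
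$$\{(2+\zeta)H^2\varepsilon^{-2}+C\,r_d(\varepsilon)\}\log(4/\delta).$$
Here $r_d(\varepsilon)$ is $\varepsilon^{-1}$ for $d\le2$, $\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$ for $d=3$, and $\varepsilon^{-2(d-1)/(d+1)}$ for $d\ge4$. We prove lower bounds when the scores are continuous and risk is monotone in them. For $d\le2$, the bound is optimal up to a constant factor at every such distribution. For all $d$, the leading constant 2 is optimal as $\varepsilon,\delta\to0$, and the order of $r_d$ is optimal in the worst case at fixed $\delta$.

**Discussion:** Adaptive review can need order $\varepsilon^{-1}$ labels where every method based on random review needs order $\varepsilon^{-3/2}$. The constant $C$ is not optimized.

**Conclusion:** Under these assumptions, with one or two scores and monotone risk, the prevalence and the Bhattacharyya coefficient of the optimal ROC curve determine the cost of evaluation up to a constant factor.

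## BACKGROUND AND SIGNIFICANCE

Weak supervision allows a PA to be trained without chart review, but gold-standard labels are still needed to evaluate it. Building on Gronsbell and Cai [1], Gao et al. [2] proposed ssROC, which calibrates a score on a random labeled sample and imputes the remaining labels. They proved that its asymptotic variance is no larger than that of supervised receiver operating characteristic (ROC) analysis. They identified non-random sampling and the use of several scores as directions for further gains. Related estimators for random samples arise in prediction-powered inference [3–5].

If the risk $m$ of each patient were known, the natural design would be Neyman allocation [6], which samples in proportion to $\sqrt{m(1-m)}$. Adaptive importance sampling [7] and active statistical inference [8,9] pursue oracle designs of this kind, and measure efficiency by asymptotic variance. Tang et al. [10] use a pilot sample to allocate chart reviews over prespecified strata. Finite-sample regret bounds are available for given strata and for Hölder smooth regressions [11,12]. For a mean of independent draws, with no choice of what to sample, Dagum et al. [13] found the optimal cost at each distribution.

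To our knowledge, the corresponding cost for adaptive chart review has not been determined. Accurate PAs are the difficult case. Their risks lie near 0 or 1 and range over many orders of magnitude, so learning the design may cost more than using it.

We determine this cost under monotone risk, without smoothness assumptions. The construction uses the exponential loss of boosting [14], the decomposition of a proper loss into weighted classification losses [15,16], and the reduction of boundary learning to one-dimensional searches [17]. The closest precedent for our learning subroutine is Tao's work on monotone classification with relative error [18]. Hiding random cells along an antichain is a familiar device in lower bounds for monotone functions [19,20]. With three scores, we need a version that acts at many risk levels at once.

## OBJECTIVE

This paper has three aims:

1. Construct a review procedure with finite-sample accuracy and cost guarantees for every label distribution.
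2. Prove matching lower bounds at each individual monotone distribution: up to a constant factor for one or two scores, and asymptotically in the leading constant for any number.
3. Find the exact worst-case order of the additional cost of learning the design from $d$ scores.

## MATERIALS AND METHODS

### Overview of adROC

Let $f\in(0,1)$ be an imputed risk and put $s=\sqrt{f(1-f)}$. For a binary label $Y$,
$$
\frac{(Y-f)^2}{s}+s=Y\sqrt{\frac{1-f}{f}}+(1-Y)\sqrt{\frac{f}{1-f}}. \tag{1}
$$
The expectation of the right side is the *exponential risk* $\mathcal E(f)$. If charts are sampled in proportion to $s$, the weighted residual has second moment $E(s)\,E\{(Y-f)^2/s\}$. By (1), this is at most $\mathcal E(f)^2/4$, whether or not $f$ is calibrated. It therefore suffices to find an imputation with small exponential risk using few labels.

### Data structure and notation

A record $Z$ has distribution $P$ and risk $m(Z)=P(Y=1\mid Z)$. The prevalence is $\mu=E(Y)$. Each record has $d$ *design scores* $X=X(Z)\in[0,1]^d$, such as the ranks of PA outputs or of silver-standard counts. An independent uniform variable is included in $Z$ to break ties.

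**Assumption 1 (Access).** $P$ is known. At each step the analyst selects a record $z$, using earlier labels and randomization, and obtains a conditionally independent Bernoulli label with mean $m(z)$. The analyst stops after an almost surely finite number $\tau$ of reviews.

This covers the limit of unlimited unlabeled data used in [2]. It also covers a finite database with fixed labels, where $P$ is the empirical distribution, $m\in\{0,1\}$, and a repeated selection counts as a new review. In that case the scores may have been trained in any way on the unlabeled database.

**Assumption 2 (Spread, needed only for $d\ge2$).** For a known $B\ge1$, every axis-parallel cube of side $h\ge\varepsilon^{2/d}$ contains $X$ with probability at most $Bh^d$.

A density bounded by $B$ suffices. The restriction on $h$ allows finite databases.

*Monotone* means nondecreasing in each coordinate. Let $\bar m(X)$ minimize $E\{Y-g(X)\}^2$ over monotone $g:[0,1]^d\to[0,1]$, and define
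$$
H=E\sqrt{\bar m(1-\bar m)},\qquad \rho=\frac{H}{\sqrt{\mu(1-\mu)}}\quad(0<\mu<1).
$$
Then $\rho=\int_0^1\sqrt{\mathrm{ROC}'(u)}\,du$ is the Bhattacharyya coefficient of the ROC curve of $\bar m(X)$. For one score, this curve is the ROC convex hull [21].

Our lower bounds concern the **monotone model**. In this model Assumption 1 holds, $Z=X$ has a density bounded by $B$, and $m$ is an arbitrary monotone function, so that $\bar m=m$.

Throughout, $0<\varepsilon\le1/100$ and $0<\delta\le1/10$.

### ROC analysis

Let $S_1,\dots,S_K$ be the PA scores to be evaluated. They may be any real functions of $Z$. Write
$$
\nu(A)=P(Y=1,Z\in A),\qquad \mathcal A=\big\{\{S_k>c\}:k\le K,\ -\infty\le c<\infty\big\}.
$$
The confusion matrix of the rule $A$ is determined by $\nu(A)$, $\mu$ and the known $P(A)$. In particular,
$$
\mathrm{TPR}=\frac{\nu(A)}{\mu},\qquad \mathrm{FPR}=\frac{P(A)-\nu(A)}{1-\mu},\qquad \mathrm{PPV}=\frac{\nu(A)}{P(A)}.
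$$
We measure error on these free parameters of the matrix. A procedure is **$(\varepsilon,\delta)$-accurate** if
$$\sup_{A\in\mathcal A}|\hat\nu(A)-\nu(A)|\le\varepsilon$$
with probability at least $1-\delta$. The case $c=-\infty$ gives an estimate $\hat\mu$ with the same accuracy.

### adROC: adaptive ROC analysis

Fix $\gamma\in(0,1/3]$ and put $L=\log(4K/\delta)$.

**Step 1 (Learn the design).** Run the pilot of Supplementary Section S1 to obtain $f$. Set
$$
s=\sqrt{f(1-f)},\qquad \pi=\gamma+(1-\gamma)\frac{s}{E(s)},\qquad W=\frac{Y-f(Z)}{\pi(Z)}.
$$

**Step 2 (Choose the sample size).** Review $n_1=\lceil L/\varepsilon\rceil$ independent records drawn from $\pi\,dP$. Compute
$$
\bar v=(1+\gamma)\Big(\frac1{n_1}\sum_i W_i^2+\frac{\varepsilon}{\gamma^3}\Big),\qquad n_2=\frac{2L}{\varepsilon^2}\Big(\bar v+\frac{\varepsilon}{3\gamma}\Big).
$$

**Step 3 (Estimate).** Review a Poisson$(n_2)$ number of further independent records from $\pi\,dP$. Using these records, report
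$$
\hat\nu(A)=\int_A f\,dP+\frac1{n_2}\sum_i W_i\,I(Z_i\in A).
$$

Steps 2 and 3 combine augmented inverse probability weighting [22] with a preliminary variance bound in the manner of [13]. The main work is in Step 1. With one score, that step needs only a random sample and an isotonic fit, so the whole review takes three batches.

## RESULTS

### The cost of adROC

Define
$$
r_d(\varepsilon)=\begin{cases}\varepsilon^{-1},&d=1,2,\\ \varepsilon^{-1}\log^{3/2}(1/\varepsilon),&d=3,\\ \varepsilon^{-2(d-1)/(d+1)},&d\ge4.\end{cases}
$$

**Theorem 1.** *Under Assumption 1, adROC is $(\varepsilon,\delta)$-accurate for every $m$. Suppose also that Assumption 2 holds if $d\ge2$. For each $\zeta>0$ there are $\gamma=\gamma(\zeta)$ and $C=C(d,B,\zeta)$ such that, for every $m$,*
$$
E_m\tau\le\Big\{(2+\zeta)\frac{H^2}{\varepsilon^2}+C\,r_d(\varepsilon)\Big\}\log\frac{4K}{\delta}.
$$

The theorem does not assume that $m$ is monotone, and the procedure does not know $H$. The bound is uniform in $m$, so $H$ and $\mu$ may tend to zero with $\varepsilon$.

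### Lower bounds at every monotone distribution

**Theorem 2.** *In the monotone model, consider any procedure satisfying $P_m(|\hat\mu-\mu|\le\varepsilon)\ge1-\delta$ for all monotone $m$. The following hold at every monotone $m$, with a universal $c>0$.*

*(a) $E_m\tau\ge c\,(H^2\varepsilon^{-2}+\varepsilon^{-1})\log(1/\delta)$.*

*(b) For each $\zeta>0$ there is $\zeta'>0$, depending only on $\zeta$, such that*
$$E_m\tau\ge(2-\zeta)H^2\varepsilon^{-2}\log(1/\delta)$$
*whenever $\delta\le\zeta'$ and $\varepsilon\le\zeta'H^2$.*

*(c) If the reviewed records are independent draws from $P$, then*
$$E_m\tau\ge c\,(V\varepsilon^{-2}+\varepsilon^{-1})\log(1/\delta),\qquad V=E\{m(1-m)\}\ge H^2.$$

These bounds apply even to a procedure tuned to the true $m$, provided it remains accurate on the model. For fixed $K$, $B$ and $d\le2$, part (a) shows that advance knowledge of the risk function would improve on adROC by at most a constant factor. For any fixed $K$, $B$ and $d$, the optimal cost is
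$$
(2+o(1))\,H^2\varepsilon^{-2}\log(1/\delta)
$$
as $\delta\to0$ and $\varepsilon^2r_d(\varepsilon)/H^2\to0$.

Two examples, with uniform scores and fixed $\delta$, show that both directions proposed in [2] can change the order of the cost.

- **Non-random sampling.** Let $d=1$ and let $m$ take the values $0,\frac12,1$, with the middle value on an interval of length $\sqrt\varepsilon$. Then $H^2=\varepsilon/4$ and $V=\sqrt\varepsilon/4$. Random review needs at least order $\varepsilon^{-3/2}$ labels, while adROC uses order $\varepsilon^{-1}$.
- **Several scores.** Let $m=I(X_1+X_2>1)$. Using $X_1$ alone gives $H=\int_0^1\sqrt{x(1-x)}\,dx$ and a cost of order $\varepsilon^{-2}$. Using both scores gives $H=0$ and a cost of order $\varepsilon^{-1}$.

### The transition at three scores

The larger remainders for $d\ge3$ are unavoidable, even if the leading term is multiplied by an arbitrary constant.

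**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$ in the monotone model. For every $d\ge1$ and $\Gamma\ge0$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and a procedure satisfies $P_m(|\hat\mu-\mu|\le\varepsilon)\ge0.9$ for all monotone $m$, then for some monotone $m$,*
$$
E_m\tau\ge\Gamma\,\frac{H^2}{\varepsilon^2}+c\,r_d(\varepsilon).
$$

Thus, for uniform scores and fixed $\delta$, one procedure can achieve cost $O(H^2\varepsilon^{-2}+\varepsilon^{-1})$ uniformly over monotone risks if and only if $d\le2$.

### Sensitivity and specificity

**Corollary 1.** *Let $d\le2$, let $X$ have a density bounded by a known $B$, and suppose Assumption 1 holds. There is a procedure which, for every $m$ with $0<\mu<1$, estimates the TPR and FPR of all $K$ scores at all thresholds to within $\varepsilon$, with probability at least $1-\delta$, and satisfies*
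$$
E_m\tau\le C(B)\,\frac{\rho^2+\varepsilon}{\mu(1-\mu)\varepsilon^2}\log\frac{4K}{\delta}.
$$
*Conversely, in the monotone model, suppose a procedure has this accuracy for the score $X_1$ under all monotone risks with $0<\mu<1$. Then at each such risk, for a universal $c>0$,*
$$
E_m\tau\ge c\,\frac{\rho^2+\varepsilon}{\mu(1-\mu)\varepsilon^2}\log\frac1\delta.
$$

The prevalence need not be known and may be arbitrarily small. For one score, a randomized rank transformation always gives the density condition with $B=1$.

## DISCUSSION

The three sources of cost have different meanings. The term $H^2/\varepsilon^2$ pays for label noise under the best allocation. The term $1/\varepsilon$ pays for ruling out errors among patients who appear easy to classify, and is needed even for a perfect PA. With three or more scores, locating the uncertain patients can cost more than both.

The results have several limitations. First, they are theoretical. The constants in the multi-score pilot are very large, and we make no claim about performance at typical review budgets. Second, the lower bounds concern continuous scores and monotone risk. For other distributions, Theorem 1 remains valid but may not be optimal. Third, the constant 2 is for simultaneous estimation of $\nu$. A design aimed only at the area under the curve or at one operating point may cost less, and Corollary 1 controls rates at a given threshold rather than the TPR at an exactly prescribed FPR. Finally, we treat many PAs for one phenotype, and leave open how best to share reviews among phenotypes.

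## CONCLUSION

With a known record distribution and the stated spread condition, adROC attains the Neyman cost of the isotonic regression, up to a factor arbitrarily close to one and an additive remainder of optimal worst-case order. In the monotone model with one or two scores, this determines the number of chart reviews needed at every distribution, up to a constant factor.

## REFERENCES

1. Gronsbell JL, Cai T. Semi-supervised approaches to efficient evaluation of model prediction performance. *J R Stat Soc B* 80 (2018).
2. Gao J, Bonzel C-L, Hong C, et al. ssROC: Semi-supervised ROC analysis for reliable and streamlined evaluation of phenotyping algorithms. arXiv:2305.01709 (2023).
3. Angelopoulos AN, Bates S, Fannjiang C, et al. Prediction-powered inference. *Science* 382 (2023).
4. Zou R, Witten D, Williamson B. Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332 (2026).
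5. van der Laan L, van der Laan M. Calibeating prediction-powered inference. arXiv:2604.21260 (2026).
6. Neyman J. On the two different aspects of the representative method. *J R Stat Soc* 97 (1934).
7. Marchant NG, Rubinstein BIP. Needle in a haystack: label-efficient evaluation under extreme class imbalance. *KDD* (2021).
8. Zrnic T, Candès EJ. Active statistical inference. *ICML* (2024).
9. Ma VL, Candès EJ. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211 (2026).
10. Tang R, Blasingame M, Zheng L, et al. Design-based validation method of EHR algorithms to address partial verification bias. arXiv:2610.12059 (2026).
11. Carpentier A, Munos R, Antos A. Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16 (2015).
12. Carpentier A, Munos R. Minimax number of strata for online stratified sampling given noisy samples. *ALT* (2012).
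13. Dagum P, Karp R, Luby M, Ross S. An optimal algorithm for Monte Carlo estimation. *SIAM J Comput* 29 (2000).
14. Friedman J, Hastie T, Tibshirani R. Additive logistic regression: a statistical view of boosting. *Ann Stat* 28 (2000).
15. Schervish MJ. A general method for comparing probability assessors. *Ann Stat* 17 (1989).
16. Langford J, Zadrozny B. Estimating class membership probabilities using classifier learners. *AISTATS* (2005).
17. Castro RM, Nowak RD. Minimax bounds for active learning. *IEEE Trans Inf Theory* 54 (2008).
18. Tao Y. Monotone classification with relative approximations. arXiv:2506.10775 (2025).
19. Papageorgiou A. Integration of monotone functions of several variables. *J Complexity* 9 (1993).
20. Kunsch RJ. The difficulty of Monte Carlo approximation of multivariate monotone functions. arXiv:1803.00099 (2018).
21. Fawcett T, Niculescu-Mizil A. PAV and the ROC convex hull. *Mach Learn* 68 (2007).
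22. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89 (1994).
23. Kaufmann E, Cappé O, Garivier A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17 (2016).
24. Degenne R, Koolen WM. Pure exploration with multiple correct answers. *NeurIPS* (2019).

---

# SUPPLEMENTARY MATERIAL

## S1 Implementation Details of the Pilot

Put $\eta=\varepsilon\sqrt{r_d(\varepsilon)}$, which is less than 1. In Sections S1 and S2, $C$ denotes constants depending only on $d,B,\gamma$.

### S1.1 One score

Review $\lceil1/\varepsilon\rceil$ independent records from $P$. Let $f$ minimize the empirical exponential risk over monotone functions whose odds $f/(1-f)$ lie in $[\varepsilon,1/\varepsilon]$.

### S1.2 A weighted classification subroutine for $d\ge2$

The inputs are a depth $D\ge0$ and weights $a_1,a_0$ with $\min(a_1,a_0)=1$. Put $a=\max(a_1,a_0)$ and define the loss
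$$
R(A)=a_1P(Y=1,Z\notin A)+a_0P(Y=0,Z\in A).
$$
Write $R_Q(A)$ for the contribution of records in $Q$.

Project $x$ to $(x_1-x_d,\dots,x_{d-1}-x_d)\in[-1,1]^{d-1}$. At depth $\ell$, partition this cube dyadically into $2^{\ell(d-1)}$ cubes of side $2^{1-\ell}$. The records projecting into one of them form a *column*. The columns form a tree.

Order records by $X_d$, and then by the tie-breaker. A *cut* of a column is a terminal segment in this order. Cuts are nested, their masses vary continuously, and a cut restricts to a cut of each child column. We identify cuts that differ by a null set. Define
$$
w_\ell=B\,4^d2^{-\ell d},\qquad M=2^d(2/\gamma+2)+1.
$$

For $\ell=0,\dots,D$, process each column $Q$ of depth $\ell$ as follows.

1. Let $T_Q^0$ be the restriction of the parent's chosen cut, or the empty set at the root. The *candidates* are the cuts $T$ of $Q$ with $P(T\triangle T_Q^0)\le Mw_\ell$.
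2. The *window* is the difference between the largest and smallest candidates. Its mass is at most $2Mw_\ell$. If this mass is positive, review
$$\lceil192(16M)^3a(D-\ell+1)\rceil$$
independent records from $P$ conditioned on the window.
3. Choose a candidate $T_Q$ with the least empirical loss.

Return the union $\hat A$ of the cuts chosen at depth $D$. Summing over depths shows that the subroutine uses at most $Ca\,2^{D(d-1)}$ reviews.

### S1.3 Several scores

Let $\lambda=1+\gamma$ and $J=\lfloor\log(1/\eta)/\log\lambda\rfloor$. For integers $|j|\le J$, set
$$
h_j=\begin{cases}(\eta\lambda^{|j|})^{3/2},&d=2,\\ \eta\lambda^{|j|}/\log(1/\varepsilon),&d=3,\\ \eta\lambda^{3|j|/4},&d\ge4.\end{cases}
$$
In each case $\varepsilon^{2/d}\le h_j\le1$, and
$$
\sum_j\lambda^{-|j|}h_j\le C\eta,\qquad \sum_j\lambda^{2|j|}h_j^{1-d}\le Cr_d(\varepsilon). \tag{2}
$$
For $d=2$, both sums are geometric and dominated by $|j|=J$. For $d\ge4$, they are geometric and dominated by $j=0$. For $d=3$, each has $O(\log(1/\varepsilon))$ equal terms, and $\eta^{-2}\log^3(1/\varepsilon)=r_3(\varepsilon)$.

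For each $j$, run the subroutine with
$$(a_1,a_0)=(\lambda^{|j|+j},\lambda^{|j|-j}),\qquad D_j=\lfloor\log_2(1/h_j)\rfloor.$$
Denote its loss by $R^{(j)}$ and its output by $A_j$. Combine the outputs by counting, as in [16]:
$$
k(z)=J+1-\#\{j:z\in A_j\},\qquad f(z)=\{1+\lambda^{2k(z)}\}^{-1}.
$$
By (2), the pilot uses at most $Cr_d(\varepsilon)$ reviews.

## S2 Proof of Theorem 1

We bound the loss of the subroutine, then the exponential risk of the pilot, and finally the error and cost of adROC. The norm $\|\cdot\|_2$ is taken over the randomness of the pilot.

### S2.1 Deviations for nested events

**Lemma 1.** *Consider a nested family of events, with probabilities $p$ and frequencies $\hat p$ in $n$ independent trials. For $0<\beta\le1$ and $x>0$, the inequality $|\hat p-p|\le\beta p+x$ holds throughout the family except with probability at most $4e^{-n\beta^2x/24}$.*

*Proof.* Represent the events as $\{U\le p\}$ for a uniform variable $U$. If $|\hat p-p|\le\beta p/2$ at all points $p=ix/2\le1$, monotonicity gives the assertion at every $p$. By Chernoff's inequality, the failure probability is at most $\sum_{i\ge1}2e^{-n\beta^2ix/24}$. This is at most the stated bound whenever that bound is below 1. ∎

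### S2.2 The loss of the subroutine

An *upper set* is a set whose indicator is a monotone function of $X$.

**Lemma 2.** *Suppose Assumption 2 holds and $2^{-D}\ge\varepsilon^{2/d}$. For every label distribution and every upper set $A^*$,*
$$
\|R(\hat A)\|_2\le(1+3\gamma)R(A^*)+11w_0\,2^{-D}.
$$

*Proof.* **Step 1: Approximation by a cut.** Fix a column $Q$ of depth $\ell$. If $x,x'$ lie in $Q$ and $x'_d\ge x_d+2^{1-\ell}$, then $x'\ge x$ in every coordinate. Let $t$ be the infimum of $x_d$ on $A^*\cap Q$. Within $Q$,
$$
\{x_d>t+2^{1-\ell}\}\subseteq A^*\subseteq\{x_d\ge t\}.
$$
Both cuts are empty if $A^*\cap Q$ is empty. Their difference lies in a cube of side $2^{2-\ell}$, so it has mass at most $w_\ell$. Let $T_Q^*$ be the larger cut if $a_0=1$, and the smaller otherwise. Every additional error then has weight 1, so
$$
P\{T_Q^*\triangle(A^*\cap Q)\}\le w_\ell,\qquad R_Q(T_Q^*)\le R_Q(A^*)+w_\ell. \tag{3}
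$$

**Step 2: Error within a window.** Let $e_Q$ be $R_Q(T_Q)$ minus the least loss of a candidate, and put $\tilde e_Q=e_QI(e_Q>w_\ell)$. Condition on the earlier depths. If the window is null, $e_Q=0$.

Otherwise, let $g(T)$ be the loss conditional on the window, and $\hat g(T)$ its empirical version. One of the two extreme candidates has $g\le1$. Put $\beta=1/(16M)$ and let $u\ge1$. Apply Lemma 1, with $x=\beta u/(2a)$, to false negatives and to false positives. Except with probability $8e^{-4(D-\ell+1)u}$, all candidates satisfy $|\hat g-g|\le\beta g+\beta u$. In that case
$$
g(T_Q)-\min g\le\frac{2\beta+2\beta u}{1-\beta}\le\frac{u}{2M},
$$
and hence $e_Q\le uw_\ell$. Integrating the tail gives $E\tilde e_Q^2\le40e^{-4(D-\ell+1)}w_\ell^2$. Thus $\|\tilde e_Q\|_2\le4^{-(D-\ell)}w_\ell$, and summing over the whole tree yields
$$
\Big\|\sum_Q\tilde e_Q\Big\|_2\le\sum_{\ell=0}^Dw_0\,2^{-\ell}4^{-(D-\ell)}\le2w_0\,2^{-D}. \tag{4}
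$$

**Step 3: Tracking $A^*$.** Call a column $Q$ of depth $\ell$ *regular* if $R_Q(A^*)\le w_\ell/\gamma$ and $e_Q\le w_\ell$. We claim that if all strict ancestors of $Q$ are regular, then $T_Q^*$ is a candidate. By (3), this implies
$$
R_Q(T_Q)\le R_Q(A^*)+w_\ell+e_Q. \tag{5}
$$

At the root every cut is a candidate. For the induction, let $Q'$ be the parent of $Q$. Where two classifiers disagree, one of them makes an error of weight at least 1. Regularity and (5) for $Q'$ therefore give
$$
P\{T_{Q'}\triangle(A^*\cap Q')\}\le R_{Q'}(T_{Q'})+R_{Q'}(A^*)\le(2/\gamma+2)w_{\ell-1}.
$$
With (3), this yields $P(T_Q^0\triangle T_Q^*)\le Mw_\ell$, proving the claim.

**Step 4: Summing the losses.** On each path from the root, select the first column that is irregular or has depth $D$. The selected columns form a partition $\mathcal F$, and each satisfies (5).

Below a selected column the subroutine may lose track of $A^*$. However, the inherited cut is always a candidate, so processing a descendant $Q'$ increases the loss by at most $e_{Q'}\le w_{\ell(Q')}+\tilde e_{Q'}$. The sum of $w_{\ell(Q')}$ over a column $Q$ and all its descendants is at most $2w_{\ell(Q)}$. Therefore
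$$
R(\hat A)\le R(A^*)+3\sum_{Q\in\mathcal F}w_{\ell(Q)}+\sum_Q\tilde e_Q.
$$
An irregular column has $w_{\ell(Q)}\le\gamma R_Q(A^*)+\tilde e_Q$. The columns of depth $D$ contribute at most $w_0\,2^{-D}$ to the sum over $\mathcal F$. Hence
$$
R(\hat A)\le(1+3\gamma)R(A^*)+3w_0\,2^{-D}+4\sum_Q\tilde e_Q.
$$
Applying (4) completes the proof. ∎

### S2.3 The exponential risk of the pilot

**Lemma 3.** *Under the assumptions of Theorem 1,*
$$\|\mathcal E(f)\|_2\le(1+3\gamma)(2+\gamma)H+C\eta.$$

*Proof.* Clipping to $[0,1]$ cannot increase squared error, so $\bar m$ is optimal among all bounded monotone functions. For Lipschitz $\varphi$, the function $\bar m+t\varphi(\bar m)$ is monotone when $|t|$ is small. Differentiating at $t=0$ gives $E\{(Y-\bar m)\varphi(\bar m)\}=0$. Thus
$$E(Y\mid\bar m)=\bar m. \tag{6}$$

**One score.** Here $\eta=\sqrt\varepsilon$. Consider the two nested families $\{Y=1,Z\notin A\}$ and $\{Y=0,Z\in A\}$, indexed by upper sets $A$. Let $x^*$ be the least $x\ge0$ for which $|\hat p-p|\le\gamma p+x$ holds on both. Lemma 1 gives $\|x^*\|_2\le C\varepsilon$.

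For any function $g$ allowed in Section S1.1, each term on the right of (1) is at most $1/\eta$ and has its level sets in one of these families. Integrating over levels gives
$$
|\hat{\mathcal E}(g)-\mathcal E(g)|\le\gamma\,\mathcal E(g)+2x^*/\eta.
$$
By (6), $\mathcal E(\bar m)=2H$, with the convention $0\cdot\infty=0$. Clipping the odds of $\bar m$ to $[\varepsilon,1/\varepsilon]$ adds at most $\eta$. Consequently,
$$
(1-\gamma)\mathcal E(f)\le(1+\gamma)(2H+\eta)+4x^*/\eta.
$$
The result follows because $(1+\gamma)/(1-\gamma)\le1+3\gamma$.

**Several scores.** A record with $k(z)=k$ lies outside $J+k$ of the sets $A_j$ and inside the other $J+1-k$. Taking the smallest possible weights in each case gives
$$
\gamma\sum_j\lambda^jI(z\notin A_j)\ge\lambda^k-\lambda^{-J},\qquad
\gamma\sum_j\lambda^{-j}I(z\in A_j)\ge\lambda^{1-k}-\lambda^{-J}.
$$
Since $\mathcal E(f)=E\{Y\lambda^{k(Z)}+(1-Y)\lambda^{-k(Z)}\}$ and $\lambda^{-J}\le\lambda\eta$,
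$$
\mathcal E(f)\le\gamma\sum_j\lambda^{-|j|}R^{(j)}(A_j)+\lambda\eta. \tag{7}
$$

The set $A_j^*=\{\lambda^j\bar m>\lambda^{-j}(1-\bar m)\}$ is an upper set. By (6),
$$\lambda^{-|j|}R^{(j)}(A_j^*)=E\min\{\lambda^j\bar m,\lambda^{-j}(1-\bar m)\}.$$
For $0<p<1$, write $(1-p)/p=\lambda^{2y}$. Then
$$
\sum_{j\in\mathbb Z}\min\{\lambda^jp,\lambda^{-j}(1-p)\}
=\sqrt{p(1-p)}\sum_{j\in\mathbb Z}\lambda^{-|j-y|}\le\frac{2+\gamma}{\gamma}\sqrt{p(1-p)}.
$$
The left side vanishes for $p\in\{0,1\}$. Apply Lemma 2 to each term of (7), and use Minkowski's inequality, $2^{-D_j}\le2h_j$, and (2). ∎

### S2.4 Accuracy and cost

Condition on the pilot. We have $|W|\le1/\gamma$. By (1) and the arithmetic–geometric mean inequality, the second moment of $W$ under $\pi\,dP$ satisfies
$$
v=E\frac{(Y-f)^2}{\pi}\le\frac{E(s)\,E\{(Y-f)^2/s\}}{1-\gamma}\le\frac{\mathcal E(f)^2}{4(1-\gamma)}. \tag{8}
$$

For a variable $U\in[0,1]$, convexity and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ give
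$$Ee^{-\gamma U}\le\exp\{-\gamma EU/(1+\gamma)\}.$$
Apply this to $U=\gamma^2W^2$ in Step 2. Markov's inequality and $L/n_1\le\varepsilon$ yield $P(\bar v<v)\le e^{-L}$.

Now condition on Step 2 as well. For each score, $\Delta(c)=(\hat\nu-\nu)\{S_k>c\}$ has mean zero and independent increments as $c$ decreases. The compound Poisson formula gives
$$
\log Ee^{tn_2\Delta(c)}\le\frac{n_2vt^2}{2\{1-|t|/(3\gamma)\}},\qquad |t|<3\gamma.
$$
On the event $v\le\bar v$, Doob's maximal inequality therefore gives
$$
P\Big(\sup_c|\Delta(c)|>\varepsilon\Big)\le2\exp\Big[-\frac{n_2\varepsilon^2}{2\{v+\varepsilon/(3\gamma)\}}\Big]\le2e^{-L}.
$$
The total failure probability is at most $(2K+1)e^{-L}\le\delta$. This argument did not use Assumption 2.

Finally,
$$E\tau\le Cr_d(\varepsilon)+n_1+2L\varepsilon^{-2}\{(1+\gamma)Ev+C\varepsilon\}.$$
Lemma 3, (8) and $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$ give
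$$
Ev\le\frac{(1+\gamma)(1+3\gamma)^2(1+\gamma/2)^2}{1-\gamma}H^2+C\eta^2.
$$
Since $\eta^2/\varepsilon^2=r_d(\varepsilon)\ge1/\varepsilon$, a sufficiently small $\gamma$ proves Theorem 1. ∎

## S3 Proof of Theorem 2

### S3.1 Change of measure and monotone alternatives

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use a standard sequential argument [23]. Suppose that no output is correct under both $m$ and a monotone $m'$. Suppose also that, given the past, each review has expected divergence $\mathrm{kl}\{m(Z),m'(Z)\}$ at most $\kappa$. The chain rule, followed by data processing for the event that the output is correct for $m$, gives
$$
\kappa\,E_m\tau\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\log(1/\delta). \tag{9}
$$

For $\theta>0$ and $0<\beta\le1/2$, define
$$
g(p)=\min\{\theta\sqrt{p(1-p)},\ \beta p,\ \beta(1-p)\}.
$$
This function is concave and lies between 0 and $\beta\min(p,1-p)$, so it is $\beta$-Lipschitz. Hence $m\pm g(m)$ are monotone risk functions. From $\theta\sqrt p-\beta p\le\theta^2/(4\beta)$ and $\mathrm{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$, we obtain
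$$
Eg(m)\ge\theta H-\frac{\theta^2}{4\beta},\qquad \mathrm{kl}\{p,p\pm g(p)\}\le4\theta^2. \tag{10}
$$

### S3.2 Parts (a) and (c)

Replacing $(X,Y)$ by $(\mathbf 1-X,1-Y)$ if necessary, assume $\mu\le1/2$. The monotone alternative $m'=m+5\varepsilon(1-m)$ raises the prevalence by more than $2\varepsilon$. Its divergence per review is at most $-\log(1-5\varepsilon)\le10\varepsilon$. By (9),
$$E_m\tau\ge\log(1/\delta)/(20\varepsilon). \tag{11}$$

If $H^2<8\varepsilon$, this proves (a). Otherwise take $m'=m+g(m)$ with $\beta=1/2$ and $\theta=4\varepsilon/H$. By (10), the prevalence rises by at least $3\varepsilon$, and (9) applies with $\kappa=64\varepsilon^2/H^2$. Averaging the resulting bound with (11) proves (a).

For (c), (11) suffices if $V<6\varepsilon$. Otherwise take $m'=m+\theta m(1-m)$ with $\theta=3\varepsilon/V\le1/2$. This is monotone and raises the prevalence by $3\varepsilon$. Under random review, the expected divergence is at most $4\theta^2V=36\varepsilon^2/V$. Apply (9) and (11).

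### S3.3 Part (b)

As in problems with several correct answers [24], the sharp constant requires a bound on the lower tail of $\tau$.

Fix $0<\beta\le1/2$, suppose $\varepsilon\le\beta^2H^2$, and set $\theta=(1+2\beta)\varepsilon/H$. By (10), $Eg(m)\ge(1+\beta)\varepsilon$. Let $m^\pm=m\pm g(m)$. The events
$$F^+=\{\tau\le n,\ \hat\mu\le\mu\},\qquad F^-=\{\tau\le n,\ \hat\mu>\mu\}$$
have probability at most $\delta$ under $m^+$ and $m^-$, respectively.

For either alternative, the likelihood ratio of one label is $1+\xi$. Under $m$, given the past and the selected record, $|\xi|\le\beta$, $E\xi=0$ and $E\xi^2\le\theta^2$. Taylor's theorem gives
$$
E(1+\xi)^{-\beta}\le e^{\beta\kappa},\qquad \kappa=\frac{(1+\beta)\theta^2}{2(1-\beta)^3}.
$$
The likelihood ratio $\Lambda_\pm$ of the first $\min(\tau,n)$ reviews thus has $E_m\Lambda_\pm^{-\beta}\le e^{n\beta\kappa}$. By Hölder's inequality,
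$$
P_m(F^\pm)\le\{E_m(\Lambda_\pm I_{F^\pm})\}^{\beta/(1+\beta)}(E_m\Lambda_\pm^{-\beta})^{1/(1+\beta)}\le(\delta e^{n\kappa})^{\beta/(1+\beta)}.
$$
Take $n=\lfloor(1-\beta)\log(1/\delta)/\kappa\rfloor$. Since $E_m\tau\ge(n+1)P_m(\tau>n)$,
$$
E_m\tau\ge\big(1-2\delta^{\beta^2/(1+\beta)}\big)\frac{2(1-\beta)^4}{(1+\beta)(1+2\beta)^2}\,\frac{H^2}{\varepsilon^2}\log\frac1\delta.
$$
Choosing first $\beta$ and then $\zeta'$ small proves (b). ∎

## S4 Proof of Theorem 3

For $d\le2$, apply Theorem 2(a) to any monotone $m$ with $H=0$. For $d\ge3$, we construct a prior on monotone risks.

**Step 1: The prior.** Fix widths $h_1,\dots,h_J>0$ with sum at most $1/2$, levels $1\ge q_1>\dots>q_{J+1}\ge0$, and $p\in(0,1/2]$. Write $|x|=\sum_i x_i$, $t_0=1$ and $t_j=t_{j-1}-h_j$. *Slab $j$* is $\{x\in[0,1]^d:t_j\le|x|<t_{j-1}\}$, and has volume at most $h_j$.

In slab $j$, take the points
$$
y=\Big(i_1h_j,\dots,i_{d-1}h_j,\ t_j-h_j\sum_{l<d}i_l\Big),\qquad i_l\in\mathbb Z,\quad 0\le i_l\le\frac1{2dh_j}.
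$$
Their number lies between $(2dh_j)^{1-d}$ and $h_j^{1-d}$. Each defines a *cell* $\{x\ge y:|x|<t_{j-1}\}$ of volume $h_j^d/d!$. The cells are disjoint, because the coordinatewise maximum of two distinct points $y$ has coordinate sum at least $t_{j-1}$.

Make each cell *active* independently with probability $p$. In slab $j$, set $m=q_j$ on active cells and $m=q_{j+1}$ elsewhere. Set $m=1$ above the slabs and $m=0$ below them.

Every such $m$ is monotone. Indeed, increasing a point of an active cell either keeps it in that cell or moves it above the slab, where $m\ge q_j$.

**Step 2: A bound for this prior.** Activating a cell in slab $j$ raises $\mu$ by $u_j=(q_j-q_{j+1})h_j^d/d!$. Give the cell weight $u_j^2$. Let $U$ be the total weight of all cells, and put $G=\max_jq_ju_j^2$. Write $E_0$ for expectation under the prior. We claim that if
$$
\varepsilon+2\max_ju_j\le\tfrac1{10}\sqrt{pU/8}, \tag{12}
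$$
then some $m$ in the support of the prior satisfies
$$
H\le10E_0H\qquad\text{and}\qquad E_m\tau\ge U/(100G). \tag{13}
$$

Set $n=\lfloor U/(60G)\rfloor$ and observe the first $\min(\tau,n)$ reviews. Call a cell in slab $j$ *exposed* if it has received at least $1/(2q_j)$ reviews or has produced a positive label. Cells of the first kind have total weight at most $2nG$. Each review in slab $j$ is positive with probability at most $q_j$, so cells of the second kind have expected total weight at most $nG$. By Markov's inequality, the unexposed cells have weight at least $U/2$ with probability at least $0.9$.

The likelihood factors over cells, so their states remain independent under the posterior. An unexposed cell has produced $t<1/(2q_j)$ labels, all zero. Its likelihood ratio for being active is
$$\{(1-q_j)/(1-q_{j+1})\}^t\in[1/2,1],$$
interpreted as 1 if $t=0$. Its posterior probability of being active therefore lies in $[p/2,p]$. On the event above, the posterior variance $\sigma^2$ of $\mu$ is at least $pU/8$.

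For independent centered summands bounded by $u$, with total variance $\sigma^2$, the Berry–Esseen inequality bounds the Kolmogorov distance from the normal law by $u/\sigma$. Thus any interval of length $2\varepsilon$ has posterior probability at most
$$(\varepsilon+2\max_ju_j)/\sigma\le0.1.$$

It follows that the procedure stops by time $n$ with a correct answer with probability at most $0.2$. Since it is correct with probability at least $0.9$, we have $P(\tau>n)\ge0.7$. Markov's inequality also gives $P(H\le10E_0H)\ge0.9$. Hence
$$E\{\tau\,I(H\le10E_0H)\}\ge0.6(n+1),$$
which proves (13).

**Step 3: Four or more scores.** Take $J=1$, $q_1=1$, $q_2=0$, $p=1/2$ and $h_1=C_1\varepsilon^{2/(d+1)}$. Then $H=0$. With constants depending only on $d$,
$$u_1\asymp h_1^d,\qquad U\asymp h_1^{d+1},\qquad G\asymp h_1^{2d}.$$
For large enough $C_1$ and all small $\varepsilon$, (12) holds. Then (13) gives $E_m\tau\ge c\,r_d(\varepsilon)$.

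**Step 4: Three scores.** Fix $b\ge2$, to be chosen in terms of $\Gamma$. Take
$$
p=\frac1b,\quad q_j=b^{-2j},\quad h_j=\alpha b^j,\quad J=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log b}\Big\rfloor,\quad \alpha^2=C_1\varepsilon\sqrt{\frac bJ}.
$$
As $\varepsilon\to0$, we have $\sum_jh_j\le2\alpha\varepsilon^{-1/4}\to0$. With universal implied constants,
$$u_j\asymp\alpha^2h_j,\qquad U\asymp J\alpha^4,\qquad G\asymp\alpha^6.$$
Thus $\sqrt{pU}\asymp C_1\varepsilon$ and $\max_ju_j=o(\varepsilon)$. Condition (12) holds for a universal $C_1$ and all sufficiently small $\varepsilon$.

Moreover,
$$
E_0H\le\sum_jh_j\big(\sqrt{q_{j+1}}+p\sqrt{q_j}\big)=\frac{2J\alpha}{b}.
$$
By (13), some monotone $m$ satisfies, for a universal $c_1>0$,
$$
E_m\tau\ge c_1\frac{J}{\alpha^2},\qquad \frac{H^2}{\varepsilon^2}\le\frac{400C_1^2}{b}\,\frac{J}{\alpha^2}.
$$
Choose $b\ge\max(2,\,800\Gamma C_1^2/c_1)$. Then
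$$
E_m\tau-\Gamma\frac{H^2}{\varepsilon^2}\ge\frac{c_1J}{2\alpha^2}=\frac{c_1J^{3/2}}{2C_1\sqrt b\,\varepsilon}\ge c\,r_3(\varepsilon).\qquad∎
$$

## S5 Proof of Corollary 1

**Upper bound.** Let $p=\min(\mu,1-\mu)$ and $k=\lceil6\log(2/\delta)\rceil$. Review random records until at least $k$ cases and $k$ controls have appeared. If this takes $T$ reviews, set $\hat p=k/(2T)$.

Chernoff's inequality gives $P(\hat p>p)\le e^{-k/6}\le\delta/2$. Since $T$ is at most the sum of two negative binomial waiting times, $ET^2\le8k^2/p^2$. Thus $E\hat p^{-2}\le32/p^2$.

Run adROC with accuracy $\varepsilon'=\varepsilon\hat p/4$ and failure probability $\delta/2$. When $\hat p\le p$ and adROC succeeds, the plug-in estimates of TPR and FPR have error at most $2\varepsilon'/(p-\varepsilon')\le\varepsilon$. By Theorem 1, the expected total cost is at most
$$
C(B)\Big(\frac{H^2}{p^2\varepsilon^2}+\frac1{p\varepsilon}\Big)\log\frac{4K}\delta.
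$$
The stated bound follows from $p\ge\mu(1-\mu)$.

**Lower bound.** By the symmetry used in Section S3.2, assume $\mu\le1/2$. Choose $A=\{X_1>c\}$ with $\mathrm{TPR}(A)=1/2$. Under any alternative $m'$,
$$
\mathrm{TPR}'(A)-\frac12=\frac{\nu'(A)-\nu'(A^c)}{2\mu'}. \tag{14}
$$

Put $t=80\varepsilon\mu\le0.4$. If $\mathrm{FPR}(A)\ge1/4$, take $m'=m+t(1-m)I_A$. Otherwise take $m'=m+t(1-m)$. Both are monotone. In either case, (14) has absolute value at least $t/\{16(\mu+t)\}>2\varepsilon$, and the divergence per review is at most $2t$. By (9),
$$E_m\tau\ge c\log(1/\delta)/(\varepsilon\mu).$$
This suffices if $H^2<16\varepsilon\mu$.

Otherwise, use $g$ from Section S3.1 with $\beta=1/2$ and $\theta=16\varepsilon\mu/H$, and take
$$m'=m+g(m)(I_A-I_{A^c}).$$
This is monotone because $A$ is an upper set and $m-g(m)\le m+g(m)$ are both monotone. By (10), $Eg(m)\ge8\varepsilon\mu$. Since $\mu'\le3\mu/2$, expression (14) is at least $8\varepsilon/3$. Thus (9) and (10) give
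$$E_m\tau\ge cH^2\log(1/\delta)/(\varepsilon\mu)^2.$$
Averaging the two lower bounds and substituting $H^2=\mu(1-\mu)\rho^2$ completes the proof. ∎
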